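\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{times}

\def\moo{\{-1, 1\}}
\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eps{\epsilon}
\def\adegp{\widetilde{\deg}_+}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\MAJ}{MAJ}
\DeclareMathOperator{\AND}{AND}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\weight}{weight}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{Online Reliable Learning and Threshold Circuits of Depth Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanade and Thaler (2014) used one-sided polynomial approximations to learn
majorities reliably under every distribution. Methods based on polynomials also
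work \emph{online}, where an adversary chooses each example after seeing the
learner's past behavior. Several recent algorithms for functions of halfspaces
get past the limits of polynomials, but they rely on independent examples.

We get past these limits online. We give a deterministic algorithm that learns
depth-two threshold circuits over $\moo^n$, with arbitrary bottom weights and top
weights up to $2^{n^{1-\Omega(1)}}$, with running time and mistake bound
$2^{O(n/\log\log n)}$. Within the same time bound, arbitrary halfspaces can be
learned online in the agnostic and the fully reliable models. To our knowledge,
these are the first $2^{o(n)}$-time online algorithms for these problems. For
unions of polynomially many halfspaces of weight $W$, a second algorithm has
exponent $O(\sqrt{n\log(nW)\log n})$, where one-sided polynomials give
$\tilde O(\sqrt W)$.

We also answer, in the negative, the two questions about polynomials posed by
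Kanade and Thaler. Halfspaces of weight $O(n^2)$ can have one-sided approximate
degree $\Omega(n)$, and every one-sided approximation to majority, of any degree,
has weight $2^{\Omega(\sqrt n)}$.
\end{abstract}
\newpage

\section{Introduction}

A spam filter should almost never discard a legitimate message, even if this
means that some spam gets through. The \emph{reliable} agnostic model of Kalai,
Kanade and Mansour~\cite{KKM} formalizes this requirement. The learner must make
almost no false positive errors, and it must detect nearly as many positives as
the best classifier in a given class that makes none. Kanade and
Thaler~\cite{KT} showed that a class is reliably learnable under every
distribution if it has \emph{one-sided} approximations by polynomials of low
degree. They constructed such approximations, of degree $O(\sqrt W)$, for
halfspaces of integer weight $W$.

Spam, however, does not come from a fixed distribution, because its senders
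react to the filter. The standard model for this situation is \emph{online}
learning~\cite{Lit}, in which the examples form an arbitrary sequence. Its
noise-free case is equivalent to exact learning from equivalence
queries~\cite{Ang}. An online learner yields a learner for every distribution.
The converse fails for efficient learners if one-way functions
exist~\cite{Blum}.

The distinction matters little when a class is learned through polynomials. The
learner then fits a linear function of fixed features, and this can be done
online. For functions of halfspaces, polynomials have known limits: majority has
approximate degree $\Omega(n)$~\cite{Pat}, and an intersection of two halfspaces
can have threshold degree $\Omega(n)$~\cite{She13}. Subexponential algorithms
that avoid these limits were found only recently~\cite{APS,PV,Lu,EH}, and all of
them are analyzed for independent examples. We ask whether independence is
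needed.

\subsection{Our Contributions}

We show that for depth-two threshold circuits, for agnostic and reliable learning
of halfspaces, and for unions of halfspaces, it is not. Let $\beta>0$ be any
constant. We give:
\begin{itemize}
\item A deterministic algorithm that learns depth-two threshold circuits with
$2^{O(n/\log\log n)}$ mistakes and time (Theorem~\ref{thm:mistake}). The bottom
gates are arbitrary halfspaces, and the top gate has weight at most
$2^{n^{1-\beta}}$. When the top weight is polynomial, each round takes time only
$2^{n^{o(1)}}$.
\item Online agnostic and fully reliable algorithms for arbitrary halfspaces, and
for arbitrary functions of $n^{1-\beta}$ halfspaces, with the same bound
$2^{O(n/\log\log n)}$. The error parameter may be as small as
$2^{-n^{1-\beta}}$ (Theorem~\ref{thm:agnostic} and Corollary~\ref{cor:agnostic}).
\item A randomized algorithm that learns unions, or intersections, of $m\ge2$
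halfspaces of weight $W$ with
$\poly(m)\cdot2^{O(\sqrt{n\log(nW)\log m})}$ mistakes and time
(Theorem~\ref{thm:union}). This is $2^{\tilde O(\sqrt n)}$ when $m$ and $W$ are
polynomial in $n$.
\end{itemize}

The first two results come from one data structure, which repeatedly subtracts
examples that agree on a block of coordinates. It maintains a statistic of the
labels with two properties. The statistic must be large if the labels correlate
with any function $e^{i\theta\cdot x}$, and its change in each round is a
\emph{linear} function of the newest label. The learner predicts the label that
would increase the statistic. A mistake then cannot increase it, so a long
sequence of mistakes correlates with no such function. On the other hand, the
labels of a depth-two circuit always correlate with one.

Kanade and Thaler~\cite{KT} closed with two questions, and we answer both.
\begin{itemize}
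\item They asked whether halfspaces of weight $2^{O(n^{1-\delta})}$ have one-sided
approximate degree $o(n)$. The largest degree at weight $W$ is
$\Theta(\min\{n,\sqrt W\})$, so this fails already at weight $n^2$
(Theorem~\ref{thm:degree}). Our third algorithm nevertheless learns unions of
polynomially many halfspaces of weight $2^{O(n^{1-\delta})}$ in time
$2^{\tilde O(n^{1-\delta/2})}$.
\item They asked whether weight can be traded for degree in one-sided
approximations of majority. It cannot: the weight is $2^{\Omega(\sqrt n)}$ at
every degree (Theorem~\ref{thm:weight}). The tradeoff between examples and time
that motivated the question does hold, even online
(Theorem~\ref{thm:tradeoff}).
\end{itemize}

We do not improve the exponents known for independent examples. Our algorithms
show that those exponents can be achieved on arbitrary sequences.

\subsection{Related Work}

Alman, Patel and Servedio~\cite{APS} PAC learn functions of $k$ halfspaces in
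time $2^{\sqrt n(\log n)^{O(k)}}$, and Lu~\cite{Lu} gives a tradeoff between time
and samples for intersections of two. Patel and Vempala~\cite{PV} PAC learn
intersections of halfspaces with a margin, with the exponent that appears in
Theorem~\ref{thm:union}. They guess a few examples that are cut off by the same
halfspace and then sample a consistent weight vector. We use their volume count.
In place of guessing and boosting, we run Winnow~\cite{Lit} over all weight
vectors with a very large promotion factor. Simulations of Winnow over
exponentially many features appear in~\cite{MW,CLS}.

The work closest to our first two results is that of Esfandiari and
Hajiaghayi~\cite{EH}. They agnostically learn functions of halfspaces from
independent examples in time $2^{O(n/\log\log n)}$; PAC learning of depth-two
circuits follows from this by boosting. We take the notion of phase weight from
them. Cancellation by blocks is due to Blum, Kalai and Wasserman~\cite{BKW} and
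was made agnostic in~\cite{KMV}. Blocks of decreasing length appear
in~\cite{KF,EH}, and~\cite{EH} also forms all pairs within small bins. Their
predictors are obtained either from independent tables or from a hybrid argument
against random labels. The new step here is to fill bins in order of arrival and
never to pair two items from the same round. This makes the statistic linear in
the newest label, and it removes all probability from the analysis.

For noisy labels we use defensive forecasting~\cite{VTS}, together with the fact
that multicalibrated forecasts~\cite{HKRR} compete with a class of
classifiers~\cite{GKRSW}. The proof of Theorem~\ref{thm:degree} adapts Sherstov's
method of indistinguishable distributions on residue classes~\cite{She13,She21}.

\subsubsection*{Organization}

Section~\ref{sec:prelim} gives definitions. Section~\ref{sec:alg} presents the
algorithms, starting with the simpler one. Section~\ref{sec:degree} determines
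the one-sided approximate degree of halfspaces, Section~\ref{sec:tradeoff} treats
tradeoffs, and Section~\ref{sec:limits} describes what our methods do not give.

\section{Preliminaries and Definitions}
\label{sec:prelim}

The instance space is $X=\moo^n$, and $+1$ stands for true. We put $\sgn(s)=1$
for $s>0$ and $\sgn(s)=-1$ otherwise. Logarithms are to base two. Running times
refer to a random access machine.

\subsection{Online Learning}

In round $t$ the learner receives $x_t\in X$, makes a prediction, and is then
told a label $y_t\in\moo$.

\begin{definition}[Mistake Bound~\cite{Lit}]
A learner has mistake bound $M$ for a class $C$ if it predicts wrongly at most
$M$ times on every sequence labeled by a member of $C$.
\end{definition}

Using its current prediction rule as a query, such a learner identifies the
target exactly with at most $M+1$ (improper) equivalence queries.

When the labels are arbitrary, the learner may randomize its prediction, and we
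count errors and abstentions in expectation.

\begin{definition}[Online Agnostic and Reliable Learning]
Consider an arbitrary labeled sequence of length $T$ and an error parameter
$\eps$.
\begin{enumerate}
\item An \emph{agnostic} learner for $C$ makes at most $\eps T$ more errors than
any $c\in C$.
\item A \emph{positive reliable} learner makes at most $\eps T$ false positive
errors, and at most $\eps T$ more false negative errors than any $c\in C$ that has
no false positives on the sequence.
\item A \emph{fully reliable} learner may abstain. A pair $c_+,c_-\in C$ defines
the partial classifier that outputs their common value and abstains when they
differ. The learner makes at most $\eps T$ errors, and abstains at most $\eps T$
more times than any such pair that makes no errors on the sequence.
\end{enumerate}
\end{definition}

These are the definitions of~\cite{KKM,KT}, with frequencies in the sequence in
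place of probabilities.

\subsection{Halfspaces and Phase Weight}

A halfspace $\sgn(w_0+\sum_iw_ix_i)$ with integer $w_i$ has \emph{weight}
$\sum_{i=0}^n|w_i|$. Every halfspace on $X$ has a representation of weight
$2^{O(n\log n)}$~\cite{Mur}. A \emph{depth-two threshold circuit of top weight
$V$} is a function $\sgn(\alpha_0+\sum_j\alpha_jh_j(x))$, where the $h_j$ are
arbitrary halfspaces and the $\alpha_j$ are integers with
$\sum_{j\ge0}|\alpha_j|\le V$.

For $\theta\in\reals^n$ and $v\in\mathbb Z^n$, let
$\chi_\theta(v)=e^{i\theta\cdot v}$. We call $\chi_\theta$ a \emph{phase}.

\begin{definition}[Phase Weight~\cite{EH}]
The phase weight $\|F\|$ of $F:X\to\reals$ is the infimum of $\sum_\nu|c_\nu|$
over finite representations $F=\sum_\nu c_\nu\chi_{\theta_\nu}$ with complex
coefficients.
\end{definition}

Clearly $\|F+G\|\le\|F\|+\|G\|$ and $\|FG\|\le\|F\|\,\|G\|$, and the constant
function $1$ has phase weight $1$.

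\begin{fact}[\cite{EH}]\label{fact:phase}
Every halfspace on $X$ has phase weight $O(n\log n)$.
\end{fact}
\begin{proof}
Let $\ell(x)=w_0+\sum_iw_ix_i$ have weight $W=2^{O(n\log n)}$, and let $q=2W+1$.
Then $\ell(x)>0$ exactly when $\ell(x)\bmod q$ lies in $I=\{1,\dots,W\}$. For
$0<|k|\le W$, the $k$th Fourier coefficient of the indicator of $I$ in
$\mathbb Z_q$ has modulus at most $1/(q|\sin(\pi k/q)|)\le1/(2|k|)$. The moduli of
all the coefficients therefore sum to $O(\log q)$. Finally, each function
$e^{2\pi ik\ell(x)/q}$ is a phase times a number of modulus one.
\end{proof}

\subsection{One-sided Approximating Polynomials}

A polynomial $p$ is a \emph{positive one-sided $\eps$-approximation} to
$f:X\to\moo$ if $p\ge1-\eps$ on $f^{-1}(1)$ and $|p+1|\le\eps$ on
$f^{-1}(-1)$~\cite{BT,KT}. We write $\adegp(f)$ for the least degree at
$\eps=1/3$, and $\weight(p)$ for the sum of the absolute values of the
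coefficients of $p$. Both of our lower bounds end with the following standard
estimate.

\begin{fact}\label{fact:markov}
If a real univariate polynomial $R$ has $|R(s)|\le1/2$ for $s=-N,\dots,-1,0$ and
$R(1)\ge3/2$, then $\deg R\ge\sqrt N/2$.
\end{fact}
\begin{proof}
We use a theorem of Ehlich--Zeller and Rivlin--Cheney, in the form given
in~\cite{NS}. Suppose that a polynomial takes values in $[b_1,b_2]$ at $L+1$
consecutive integers, and that its derivative has absolute value at least $c$
somewhere between them. Then its degree is at least $\sqrt{cL/(c+b_2-b_1)}$.
With $M=R(1)$, we may take $L=N+1$, $[b_1,b_2]=[-M,M]$ and, by the mean value
theorem on $[0,1]$, $c=2M/3$.
\end{proof}

\section{Learning Algorithms}
\label{sec:alg}

\subsection{A Simple Algorithm for Unions of Halfspaces}
\label{sec:winnow}

Let $Q=[-(2W+2),2W+2]^{n+1}$. We say that $g\in Q$ \emph{accepts} $x$ if
$g\cdot(1,x)>0$. Put
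\[
H=(n+1)\log\big((n+1)(2W+2)\big).
\]
Every halfspace $h$ of weight at most $W$ is computed exactly by at least a
$2^{-H}$ fraction of $Q$. Indeed, $w'=(2w_0-1,2w_1,\dots,2w_n)$ computes $h$ and
has $|w'\cdot(1,x)|\ge1$ on $X$. Hence so does every $g$ with
$\|g-w'\|_\infty<1/(n+1)$ compute $h$, and all such $g$ lie in $Q$.

\medskip\noindent\textbf{Description of Algorithm.}
Fix an integer $B\ge1$ and let $k=\lceil H/B\rceil$. The learner keeps a list $P$
of positive examples and a list $N$ of negative examples, both initially empty.
For a set $\tau$ of entries of $P$, let $v(\tau)$ be the fraction of $g\in Q$ that
accept every point of $\tau$ and no point of $N$. Let $v(\tau,x)$ be the fraction
that do this and also accept $x$. Define
\[
\Phi=\sum_{|\tau|\le k}2^{B|\tau|}\,v(\tau),\qquad
\Psi(x)=\sum_{|\tau|\le k}2^{B|\tau|}\,v(\tau,x).
\]
On input $x$, the learner computes an estimate in $[\Psi(x),2\Psi(x)]$ and
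predicts $+1$ if and only if the estimate is at least $1$. After a false positive,
it appends $x$ to $N$. After a false negative, it may append $x$ to $P$. In this
section it always does so, and in Section~\ref{sec:tradeoff} it tosses a coin.

\medskip\noindent\textbf{Running Time.}
Each $v(\tau,x)$ is the normalized volume of an explicit rational polytope. Linear
programming decides whether it is zero. Otherwise the algorithm of Dyer, Frieze
and Kannan~\cite{DFK} approximates it to within any constant factor, with failure
probability $\delta'$, in time polynomial in the description length and
$\log(1/\delta')$. We draw the coins for these computations once for each state
$(P,N)$. For the $u$th state we choose $\delta'$ so that, by a union bound, the
estimates are correct for all $2^n$ inputs except with probability
$\delta/(2u^2)$. With probability at least $1-\delta$, all estimates are then
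correct, however the examples are chosen.

\begin{lemma}\label{lem:winnow}
If all estimates are correct, then the following hold at all times.
\begin{enumerate}
\item $|N|\le2+2^{B+1}|P|$.
\item A halfspace of weight at most $W$ that rejects all of $N$ accepts at most
$k$ entries of $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Initially $\Phi=1$, and $\Phi$ is never negative. Appending $x$ to $N$ replaces
each $v(\tau)$ by $v(\tau)-v(\tau,x)$. This lowers $\Phi$ by $\Psi(x)$, which is at
least $1/2$ because the prediction was $+1$. Appending $x$ to $P$ adds the terms
$2^{B(|\tau|+1)}v(\tau,x)$ with $|\tau|<k$. This raises $\Phi$ by at most
$2^B\Psi(x)$, and $\Psi(x)<1$ because the prediction was $-1$. The first claim
follows.

For the second claim, suppose that at some earlier time $P$ contained a set
$\tau$ of $k$ entries accepted by the halfspace $h$. From then on, every $x$
accepted by $h$ had $v(\tau,x)\ge2^{-H}$, and hence $\Psi(x)\ge2^{Bk-H}\ge1$. Such
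an $x$ is predicted positive and is not appended to $P$.
\end{proof}

\begin{theorem}\label{thm:union}
For every integer $B\ge1$ and $k=\lceil H/B\rceil$, unions of $m$ halfspaces of
weight at most $W$ can be learned, with probability at least $1-\delta$, with
$M=O(mk2^B)$ mistakes and time $(em)^k\poly(n,\log W,M,\log(1/\delta))$ per round.
In particular, for $m\ge2$ and constant $\delta$, both bounds can be made
\[
\poly(m)\cdot2^{O\left(\sqrt{n\log(nW)\log m}\right)}.
\]
\end{theorem}
\begin{proof}
Each of the $m$ halfspaces rejects all of $N$, and each entry of $P$ is accepted
by one of them. Lemma~\ref{lem:winnow} gives $|P|\le mk$, and then bounds $|N|$.
The number of sets $\tau$ is at most $\sum_{j\le k}\binom{mk}{j}\le(em)^k$. For
the last statement, take $B=\lceil\sqrt{H\log m}\,\rceil$.
\end{proof}

Intersections are handled by negating the labels.

\subsection{From Phases to Online Learning}
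\label{sec:cancel}

We now describe the data structure behind our main results. Its parameters are an
integer $a\ge1$ and a finite set $\Lambda$ of \emph{tags}. The tags are needed only
in Section~\ref{sec:noisy}.

In round $t$ the structure receives $x_t$. For any tag $\lambda$, it can then
report a number $A_t(\lambda)$, which depends only on $\lambda$, $x_t$ and the
earlier rounds. Afterwards it receives numbers $z_t(\lambda)\in[-1,1]$, which are
nonzero for at most two tags.

\begin{lemma}\label{lem:cancel}
There is such a deterministic structure, and a number
\[
T_0=|\Lambda|\cdot2^{O(n/\log\log n)+a\,n^{o(1)}},
\]
with the following property. If $T\ge T_0$ and
\begin{equation}\label{eq:hyp}
\sum_{\lambda}z_t(\lambda)A_t(\lambda)\le1\qquad\text{for }t=1,\dots,T,
\end{equation}
then for every $\theta\in\reals^n$,
\begin{equation}\label{eq:concl}
\sum_\lambda\Big|\sum_{t=1}^Tz_t(\lambda)\chi_\theta(x_t)\Big|<2^{1-a}\,T.
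\end{equation}
Moreover, there is a power of two $A_{\max}=2^{a\,n^{o(1)}}$ with
$|A_t(\lambda)|\le A_{\max}$. A report or an update takes $\poly(n,A_{\max})$
arithmetic and dictionary operations, and the structure stores $\poly(n)\,T_0$
numbers.
\end{lemma}

\begin{proof}
\textbf{Parameters.}
Let $r=\lceil\sqrt{\log n}\,\rceil$ and
$B=\lceil n/\ln(1+r/2)\rceil=O(n/\log\log n)$. Since
$\sum_{j=0}^{r-1}1/(j+2)\ge\ln(1+r/2)$, we can split the coordinates into blocks
$I_0,\dots,I_{r-1}$, some possibly empty, with $|I_j|\le\lceil B/(j+2)\rceil$.
Define powers of two by $\rho_0=2^{-a}$, $m_0=2$ and
\[
g_j=\frac{4m_j}{\rho_j^2},\qquad m_{j+1}=m_jg_j,\qquad
\rho_{j+1}=\frac{\rho_j^2}{8}.
\]
These are chosen so that
\begin{equation}\label{eq:identity}
\rho_{j+1}m_{j+1}=m_j^2/2\ge2.
\end{equation}
By induction, $\log(1/\rho_j)=2^j(a+3)-3$ and $\log m_j\le2^j(1+j(a+3))$. Thus
$m_r=2^{a\,n^{o(1)}}$. We take $T_0=|\Lambda|\,2^{B+r}m_r$ and $A_{\max}=m_r/2$.

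\medskip\noindent\textbf{Description of the Structure.}
An \emph{item} is a pair $(v,z)$ with $v\in\mathbb Z^n$ and $z\in[-1,1]$. Each
item has a level in $\{0,\dots,r\}$. For $j<r$, the \emph{key} of an item of level
$j$ is the restriction of $v$ to $I_j$; at level $0$ the key also includes a tag.
For each level $j<r$ and each key there is one \emph{open bin}, initially empty.
Round $t$ is processed as follows.
\begin{enumerate}
\item For each $\lambda$ with $z_t(\lambda)\ne0$, create the item
$(x_t,z_t(\lambda))$ at level $0$, with tag $\lambda$.
\item For $j=0,\dots,r-1$, consider each item $(v,z)$ of level $j$ created in this
round. For every item $(v',z')$ that was in the open bin of its key \emph{at the
start of the round}, create the item $(v-v',zz')$ at level $j+1$.
\item Put each new item of level $j<r$ into the open bin of its key. Then close
every level-$j$ bin that has at least $g_j$ items, and open an empty bin in its
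place.
\end{enumerate}
Closed bins and items of level $r$ are needed only in the analysis, and are not
stored.

At the start of a round, each open bin of level $j$ has fewer than $g_j$ items.
So a round creates at most $m_j$ items of level $j$. The vector of such an item
vanishes on $I_0\cup\dots\cup I_{j-1}$ and has entries in $[-2^j,2^j]$. In
particular, every item of level $r$ has $v=0$. Each entry at level $j$ takes at
most $2^{j+2}$ values, so the number of keys at that level is at most
$|\Lambda|2^{(j+2)|I_j|}\le|\Lambda|2^{B+r}$.

Every item created in round $t$ descends from exactly one level-$0$ item of that
round. If this item has tag $\lambda$, the descendant's value is $z_t(\lambda)$
times a product of values of stored items. Which products arise depends only on
$x_t$, $\lambda$ and the bins at the start of the round. Let $A_t(\lambda)$ be the
sum of these products over the descendants of level $r$. It is computed by running
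Step 2 on $(x_t,1)$ with tag $\lambda$, without storing anything. There are at most
$g_0\cdots g_{r-1}=m_r/2$ products, which gives the stated bounds on
$|A_t(\lambda)|$ and on the time. By construction,
\begin{equation}\label{eq:linear}
\sum_{(v,z)\text{ of level }r}z\;=\;\sum_{t=1}^T\sum_\lambda
z_t(\lambda)A_t(\lambda).
\end{equation}

\medskip\noindent\textbf{Correctness.}
Suppose that $T\ge T_0$ and that \eqref{eq:concl} fails for some $\theta$. For a
bin $b$, open or closed after round $T$, let
$S_b=\sum_{(v,z)\in b}z\chi_\theta(v)$. Put
\[
U_j=\sum_{b\text{ of level }j}|S_b|,\qquad
\sigma_j=\re\sum_{(v,z)\text{ of level }j}z\chi_\theta(v).
\]
For $j<r$ the bins partition the items of level $j$, so $U_j\ge\sigma_j$. Each bin
of level $0$ contains a single tag, so the failure of \eqref{eq:concl} gives
$U_0\ge\rho_0m_0T$. We claim that, for every $j<r$,
\begin{equation}\label{eq:step}
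U_j\ge\rho_jm_jT\quad\Longrightarrow\quad\sigma_{j+1}\ge\rho_{j+1}m_{j+1}T.
\end{equation}

Expand $\sum_b|S_b|^2$ as a sum over ordered pairs of level-$j$ items in the same
bin. At most $Tm_j^2$ of these pairs, including the diagonal ones, consist of
items from the same round. Each contributes at most $1$ in modulus. Any other
unordered pair consists of a later item $(v,z)$ and an earlier item $(v',z')$. It
contributes $2\re\big(zz'\chi_\theta(v-v')\big)$, and it produced exactly one item
of level $j+1$, namely $(v-v',zz')$. All items of level $j+1$ arise in this way.
Therefore
\[
2\sigma_{j+1}\ge\sum_b|S_b|^2-Tm_j^2.
\]
There are at most $Tm_j/g_j$ closed bins at level $j$. There are at most
$|\Lambda|2^{B+r}\le T/m_r\le Tm_j/g_j$ open ones. By Cauchy--Schwarz,
\[
\sum_b|S_b|^2\ge\frac{g_j\,U_j^2}{2Tm_j}\ge\frac{g_j\rho_j^2m_jT}{2}=2Tm_j^2.
\]
Hence $\sigma_{j+1}\ge Tm_j^2/2$, which is \eqref{eq:step} by \eqref{eq:identity}.

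By induction, $\sigma_r\ge\rho_rm_rT\ge2T$. All vectors of level $r$ are zero, so
$\sigma_r$ is the left side of \eqref{eq:linear}. By \eqref{eq:hyp} it is at most
$T$, a contradiction.
\end{proof}

Every value that the structure handles is a product of at most $2^r$ of the
numbers $z_t(\lambda)$. In our applications these are dyadic rationals with
$O(\log A_{\max})$ bits, so exact arithmetic has only polynomial overhead.

\begin{theorem}\label{thm:mistake}
Fix $\beta>0$ and let $2\le S\le2^{n^{1-\beta}}$. Let $C$ be the class of
$f:X\to\moo$ for which there is a real function $F$ with $\|F\|\le S$ and
$f(x)F(x)\ge1$ on $X$. There is a deterministic learner for $C$ with mistake bound
and memory $2^{O(n/\log\log n)}$, which takes time $2^{n^{o(1)}\log S}$ per round.

In particular, depth-two threshold circuits of top weight at most
$2^{n^{1-\beta}}$ can be learned exactly from equivalence queries in deterministic
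time $2^{O(n/\log\log n)}$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:cancel} with a single tag and $a=\lceil\log S\rceil+1$. On each
input, predict the sign of the reported number. If the prediction is correct,
discard the round. Otherwise update the structure with $z$ equal to the label.

Number the mistakes by $t=1,2,\dots$. Each has $y_tA_t\le0$, so \eqref{eq:hyp}
holds. If there were $T\ge T_0$ mistakes, then \eqref{eq:concl} would give
$|\sum_ty_t\chi_\theta(x_t)|<T/S$ for every $\theta$. The left side is continuous
and periodic in $\theta$, so its maximum is also less than $T/S$. Then
\[
T\le\sum_{t=1}^Ty_tF(x_t)\le\|F\|\cdot\max_\theta
\Big|\sum_{t=1}^Ty_t\chi_\theta(x_t)\Big|<T,
\]
which is impossible. So there are fewer than $T_0=2^{O(n/\log\log n)}$ mistakes.

For a circuit $f=\sgn(\alpha_0+\sum_j\alpha_jh_j)$ of top weight $V$, take
$F=2(\alpha_0+\sum_j\alpha_jh_j)-1$. Then $fF\ge1$, and $\|F\|=O(Vn\log n)$ by
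Fact~\ref{fact:phase}. Apply the first part with $\beta/2$ in place of $\beta$.
\end{proof}

\subsection{Agnostic and Fully Reliable Learning}
\label{sec:noisy}

For arbitrary labels, the learner first makes a forecast $\lambda\in[-1,1]$ of the
label. The forecast is drawn from a distribution $\pi_t$ that is computed
deterministically. The guarantees below hold for every sequence, so $y_t$ may be
chosen with knowledge of $\pi_t$, though not of the draw.

\begin{theorem}\label{thm:agnostic}
Fix $\beta>0$. Let $S\ge1$ and $0<\eps<1$ satisfy $\log(S/\eps)\le n^{1-\beta}$.
There is a forecaster that takes time $2^{O(n/\log\log n)}$ per round, and a number
$T_0=2^{O(n/\log\log n)}$, such that the following hold on every sequence of length
$T\ge T_0$.
\begin{enumerate}
\item The prediction $\sgn(\lambda)$ makes at most $\eps T$ more errors than any
$c:X\to\moo$ with $\|c\|\le S$.
\item Consider the rule that predicts $\sgn(\lambda)$ if $|\lambda|\ge1-\eps$ and
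abstains otherwise. It makes at most $\eps T$ errors. Moreover, let $E\subseteq X$
have an indicator function of phase weight at most $S$, and suppose that all
examples in $E$ have the same label $b$. Then the rule fails to predict $b$ on at
most $\eps T$ of them.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Description of Algorithm.}
Let $a=\lceil\log(5S/\eps^2)\rceil$, and let $\Lambda$ be the set of multiples of
$2^{-a}$ in $[-1,1]$. In round $t$ we choose a distribution $\pi_t$ on $\Lambda$
and a point $p_t\in\Lambda$.
\begin{itemize}
\item If $A_t(1)\ge0$, let $p_t=1$. Otherwise, if $A_t(-1)\le0$, let $p_t=-1$. In
both cases $\pi_t$ is the point mass at $p_t$.
\item In the remaining case, $A_t(-1)>0>A_t(1)$. Binary search finds adjacent tags
$\lambda<\lambda'$ with $A_t(\lambda)>0\ge A_t(\lambda')$. Some distribution on
these two tags gives $A_t$ mean zero. Round its probabilities to multiples of
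$1/(2A_{\max})$ to obtain $\pi_t$, under which the mean of $A_t$ lies in $[-1,1]$.
Let $p_t=\lambda$.
\end{itemize}
After seeing $y_t$, update the structure with
$z_t(\lambda)=\pi_t(\lambda)(y_t-p_t)/2$.

\medskip\noindent\textbf{Calibration.}
In the first case the left side of \eqref{eq:hyp} is at most $0$, and in the second
it is at most $1$, for either label. So \eqref{eq:concl} holds. We have
$|p_t-\lambda|\le2^{-a}$ on the support of $\pi_t$, and hence for every $\theta$,
\[
\sum_\lambda\Big|\sum_t\pi_t(\lambda)(y_t-\lambda)\chi_\theta(x_t)\Big|
\le5\cdot2^{-a}T.
\]
Expanding in phases, we conclude that every $F$ with $\|F\|\le S$ satisfies
\begin{equation}\label{eq:calib}
\sum_\lambda\Big|\sum_t\pi_t(\lambda)(y_t-\lambda)F(x_t)\Big|\le\eps^2T.
\end{equation}

\medskip\noindent\textbf{Error Bounds.}
The number of errors of $\sgn(\lambda)$, minus the number of errors of $c$, equals
\[
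\frac12\sum_{t,\lambda}\pi_t(\lambda)\,\lambda\big(c(x_t)-\sgn\lambda\big)
+\frac12\sum_{t,\lambda}\pi_t(\lambda)(y_t-\lambda)\big(c(x_t)-\sgn\lambda\big).
\]
No term of the first sum is positive. By \eqref{eq:calib} with $F=c$ and with
$F=1$, the second part is at most $\eps^2T$. This proves the first claim.

The number of errors of the abstaining rule is
\[
\frac12\sum_t\sum_{|\lambda|\ge1-\eps}\pi_t(\lambda)
\big((1-|\lambda|)-(y_t-\lambda)\sgn\lambda\big)
\le\frac{\eps T+\eps^2T}{2}\le\eps T,
\]
by \eqref{eq:calib} with $F=1$. Finally, suppose that $b=1$; the other case is
symmetric. The rule fails to predict $1$ exactly when $\lambda<1-\eps$. For such
$\lambda$ and $x_t\in E$ we have $y_t-\lambda>\eps$. Taking $F$ to be the indicator
of $E$ in \eqref{eq:calib} gives
\[
\eps\sum_{t:\,x_t\in E}\ \sum_{\lambda<1-\eps}\pi_t(\lambda)\le\eps^2T.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:agnostic}
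Fix $\beta>0$. Boolean functions of at most $n^{1-\beta}$ arbitrary halfspaces can
be learned online in the agnostic, positive reliable and fully reliable models,
with any error parameter $\eps\ge2^{-n^{1-\beta}}$. The number of rounds needed
and the time per round are $2^{O(n/\log\log n)}$.
\end{corollary}
\begin{proof}
By Fact~\ref{fact:phase} and multilinear expansion, a function of $2n^{1-\beta}$
halfspaces with values in $[-1,1]$ has phase weight $2^{O(n^{1-\beta}\log n)}$.
Apply Theorem~\ref{thm:agnostic} with $\beta/2$ and $\eps/2$. Its first part gives
agnostic learning. For positive reliable learning, replace each abstention by $-1$
and take $E=c^{-1}(1)$. For fully reliable learning, use the two sets
$E_b=\{x:c_+(x)=c_-(x)=b\}$.
\end{proof}

\section{One-sided Polynomial Approximations}
\label{sec:degree}

Kanade and Thaler~\cite{KT} proved that $\adegp(h)=O(\sqrt W)$ for every halfspace
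$h$ of weight $W$. We show that this is tight until it reaches the trivial bound
$n$. One-sided polynomials therefore cannot give Theorem~\ref{thm:union}, even for
polynomial weights.

\begin{theorem}\label{thm:degree}
For all $n,W\ge1$, there is a halfspace $h$ on $n$ variables, of weight at most
$W$, with $\adegp(h)=\Omega(\min\{n,\sqrt W\})$.
\end{theorem}

In this section the variables take values in $\{0,1\}$, which does not affect
degrees. The next lemma is a version of Sherstov's
construction~\cite{She13,She21} for a small modulus.

\begin{lemma}\label{lem:fool}
There is a constant $c>0$ such that the following holds for all large $k$. Let
$m\ge2$ divide $k$, and let $z\in\mathbb Z^k$ contain each of $0,\dots,m-1$ exactly
$k/m$ times. For every integer $s$, there is a distribution $\mu_s$ on
$\{x\in\{0,1\}^k:z\cdot x\equiv s\pmod m\}$ under which every polynomial of degree
at most $ck$ has the same mean as under the uniform distribution on $\{0,1\}^k$.
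\end{lemma}
\begin{proof}
Let $\omega=e^{2\pi i/m}$ and $\psi_J(x)=(-1)^{\sum_{i\in J}x_i}$. Expectations are
over uniform $x$. For $0<u<m$ we have $\sum_i\omega^{uz_i}=0$, and so
$\sum_i\cos^2(\pi uz_i/m)=k/2$. If $|J|\le k/4$, the AM--GM inequality gives
\[
\big|\E[\omega^{u\,z\cdot x}\psi_J(x)]\big|
\le\prod_{i\notin J}\Big|\cos\frac{\pi uz_i}{m}\Big|
\le\Big(\frac{k/2}{k-|J|}\Big)^{(k-|J|)/2}\le(2/3)^{3k/8}=:\eta.
\]
Let $D$ be the number of subsets of $[k]$ of size at most $ck$. Since $m\le k$, we
can choose an absolute constant $c\le1/8$ such that $Dm\eta\le1/3$ for large $k$.

Let $\phi(x)=\sum_{u=0}^{m-1}\omega^{u(z\cdot x-s)}$. This equals $m$ if
$z\cdot x\equiv s\pmod m$, and $0$ otherwise. Consider the real $D\times D$ matrix
$G_{JK}=\E[\phi\,\psi_J\psi_K]$, indexed by sets of size at most $ck$. The term
$u=0$ contributes the identity matrix. Hence every entry of $G-I$ is at most
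$m\eta$ in absolute value, and $G-I$ has norm at most $1/3$ as an operator on
$\ell_1$. So $\gamma=G^{-1}e_\emptyset$ exists and
$\|\gamma-e_\emptyset\|_1\le1/2$. It follows that
$q=\sum_K\gamma_K\psi_K$ is at least $1/2$ everywhere.

Put $\mu_s(x)=2^{-k}\phi(x)q(x)\ge0$. The equation $G\gamma=e_\emptyset$ says that
$\mu_s$ has total mass $1$, and that $\psi_J$ has mean zero under $\mu_s$ whenever
$0<|J|\le ck$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
We may assume that $n$ and $W$ are large. If $W<4n$, take the conjunction of
$\lfloor W/4\rfloor$ variables. Symmetrization~\cite{MP} and
Fact~\ref{fact:markov} show that its one-sided degree is $\Omega(\sqrt W)$.

Otherwise let $m=\min\{\lfloor n/3\rfloor,\lfloor W/(2n)\rfloor\}\ge2$, and let $k$
be the largest multiple of $m$ that is at most $n/3$. Then $k\ge n/6$ and
$km=\Omega(\min\{n^2,W\})$. With $z$ as in Lemma~\ref{lem:fool}, define
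\[
\ell(x,y)=z\cdot x-m\sum_{i=1}^{2k}y_i,\qquad x\in\{0,1\}^k,\ y\in\{0,1\}^{2k},
\]
and let $h=\sgn(\ell)$. Written in $\pm1$ variables, $2\ell$ has integer
coefficients of total absolute value at most $6km\le W$.

Let $p$ be a positive one-sided $1/3$-approximation to $h$, of degree $d$. If
$d>ck$ we are done, so suppose that $d\le ck$. For an integer $s$ with
$-km\le s\le1$, draw $x\sim\mu_s$ and put $j=(z\cdot x-s)/m$. This is an integer,
and it is at most $2k$. It is nonnegative because $z\cdot x-s\ge-1$ and $m\ge2$.
Now draw $y$ uniformly among the strings with $j$ ones. Then $\ell(x,y)=s$. Let
$R(s)=1+\E[p(x,y)]$.

By symmetrization, the average of $p(x,y)$ over the strings $y$ with $j$ ones is a
polynomial of total degree at most $d$ in $(x,j)$. After substituting for $j$, it
is a polynomial of total degree at most $d$ in $(x,s)$. By Lemma~\ref{lem:fool}, we
may average it over uniform $x$ in place of $\mu_s$. So $R$ agrees with a
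polynomial in $s$ of degree at most $d$. It has $|R(s)|\le1/3$ for
$s=-km,\dots,0$, and $R(1)\ge5/3$. Fact~\ref{fact:markov} gives
$d\ge\sqrt{km}/2$.
\end{proof}

\section{Trading off Runtime for Sample Complexity}
\label{sec:tradeoff}

\subsection{No Tradeoff for Polynomials}

In the algorithm of~\cite{KT}, the degree of the approximating polynomials governs
the time, and their weight governs the number of examples. For DNF formulae, a
larger degree allows a smaller weight. For $\MAJ(x)=\sgn(\sum_ix_i)$, we show that
the weight $2^{\tilde O(\sqrt n)}$ achieved in~\cite{KT} cannot be reduced in this
way.

\begin{theorem}\label{thm:weight}
Every positive one-sided $1/3$-approximation to $\MAJ$ on $n$ variables has weight
$2^{\Omega(\sqrt n)}$.
\end{theorem}
\begin{proof}
Let $p$ be such a polynomial and let $k=\lfloor n/6\rfloor$. Set aside $k$ blocks
of four variables. Fix the remaining variables so that their sum is $1-2k$ or
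$2-2k$, whichever has the parity of $n$. Neither this restriction nor making $p$
multilinear increases its weight.

Given $y\in\moo^k$, fill the blocks independently as follows. In block $j$, one
uniformly random position receives $-y_j$ and the other three receive $y_j$. The
block has sum $2y_j$, so the majority is $1$ exactly when every $y_j$ is $1$. Hence
$q(y)=\E[p]$ is a positive one-sided $1/3$-approximation to $\AND_k$.

The product of $i$ variables of block $j$ has mean $(1-i/2)\,y_j^i$. This is the
constant $1$ or $-1$ when $i$ is $0$ or $4$, and it has absolute value at most
$1/2$ otherwise. Say that a monomial \emph{splits} a block if it contains one, two
or three of the block's variables. A monomial that splits $u$ blocks has a mean of
degree at most $u$ in $y$, and of absolute value at most $2^{-u}$.

Let $d=\lceil\log(6\weight(p))\rceil$, and delete the monomials that split more
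than $d$ blocks. This changes $q$ by at most $1/6$ at each point, and leaves a
polynomial $q'$ of degree at most $d$. For $s=1-k,\dots,1$, let $R(s)$ be the
average of $1+q'(y)$ over the strings with $1-s$ entries equal to $-1$. By
symmetrization, $R$ is a polynomial of degree at most $d$. It satisfies the
hypothesis of Fact~\ref{fact:markov} with $N=k-1$, so $d\ge\sqrt{k-1}/2$.
\end{proof}

\subsection{A Tradeoff for Learning}

The algorithm of Section~\ref{sec:winnow} does give a tradeoff. For independent
examples, a similar one can be obtained by unbalancing the parameters
in~\cite{PV}.

\begin{theorem}\label{thm:tradeoff}
Let $B\ge1$ be an integer, $k=\lceil H/B\rceil$, $0<\eps<1$, and
$T\ge2^{B+2}k/\eps^2$. On every fixed sequence of length $T$, halfspaces of weight
at most $W$ can be positive reliably learned online, with error parameter $2\eps$,
in expected time $(e/\eps)^k\poly(n,\log W,T)$.
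\end{theorem}
\begin{proof}
Run the algorithm of Section~\ref{sec:winnow} with $\delta=\eps$. At the end of
every round, toss a fresh coin with heads probability $p=k/(\eps T)$, and append a
false negative to $P$ only on heads. We analyze the process in which any incorrect
estimate is replaced by a correct one. It differs from the actual process with
probability at most $\eps$, which adds at most $\eps T$ to each expected count.

We have $\E|P|\le k/\eps$. By Lemma~\ref{lem:winnow}, the expected number of false
positives is at most $2+2^{B+1}k/\eps\le\eps T$. Let $h$ be a halfspace of weight
at most $W$ with no false positives on the sequence. Let $M$ count the rounds in
which $h$ accepts and the learner predicts $-1$. Each such round appends its point
to $P$ with probability $p$, and $h$ accepts at most $k$ entries of $P$. So
$p\,\E[M]\le k$, that is, $\E[M]\le\eps T$. Every other false negative of the
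learner is also a false negative of $h$.

Each set $\tau$ consists of at most $k$ rounds whose coins came up heads. The
expected number of such sets is at most
$\sum_{j\le k}(k/\eps)^j/j!\le(e/\eps)^k$.
\end{proof}

For majorities we have $H=O(n\log n)$. For constant $\eps$ and
$\sqrt n\le d\le n$, the choice $B=\lceil n/d\rceil$ gives $2^{n/d}\poly(n)$
examples and time $n^{O(d)}$. This matches the tradeoff that~\cite{KT} obtained for
DNF formulae.

\section{Limitations of Our Techniques}
\label{sec:limits}

\subsection{On Halfspaces}

Theorem~\ref{thm:union} gives nothing when $W=2^{\Omega(n)}$. For unions of
polynomially many halfspaces of such weight, we have only the bound
$2^{O(n/\log\log n)}$ of Theorem~\ref{thm:mistake}. We were unable to obtain an
exponent $n^{1-\Omega(1)}$ for them online. The difficulty is that there are
$2^{\Theta(n^2)}$ halfspaces on the cube, so under any fixed measure on weight
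vectors some halfspace has mass $2^{-\Omega(n^2)}$.

Large improvements to the other exponents face known obstacles. Intersections of
polynomially many low-weight halfspaces need $2^{\tilde\Omega(\sqrt n)}$
statistical queries~\cite{KS07}. Agnostically learning halfspaces to inverse
polynomial error is at least as hard as learning noisy parities~\cite{KKMS}, for
which the best known time is $2^{O(n/\log n)}$~\cite{BKW}.

\subsection{On Circuits}

Each level in Lemma~\ref{lem:cancel} squares the correlation. The method therefore
needs top weight $2^{o(n)}$, and it does not handle depth-two circuits with
arbitrary weights at both levels. It also relies on the inputs being small
integers, and it does not apply to points of $\reals^n$.

\section{Discussion}

The polynomial approximations of Kanade and Thaler are essentially optimal, both in
degree and in weight. The learning guarantees that better polynomials would have
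given can still be obtained, and they can be obtained online, by computing volumes
or by cancelling blocks of coordinates.

Three questions seem natural. Can unions of polynomially many arbitrary halfspaces
be learned online in time $2^{\tilde O(\sqrt n)}$? Can the exponent $n/\log\log n$
for depth-two circuits be lowered to $n/\log n$? Finally, can DNF formulae be
learned in time $2^{o(n)}$ when it is false negatives that must be avoided? The
last question is raised implicitly in~\cite{KT}, and a positive answer would give a
subexponential PAC algorithm for depth-three circuits. See~\cite{CFPS} for recent
progress on that class.

\end{document}
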